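# The Limit of Precision Attainable with Intermediate Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When the effect of a randomised treatment, $T$, on a response, $R$, is transmitted through a Markov chain of intermediate variables, recording the chain can reduce the asymptotic variance of the estimated effect. Cox (1960) and Ramsahai (2008) computed the reduction for Gaussian chains. Here the distribution of $(T,R)$ is held fixed, and the information bound for the model with unrestricted transitions is minimised over chains of every length and with any state spaces. Under moment conditions, a lower bound involving only the distribution of $(T,R)$ is derived. It is shown to be the exact infimum when $R$ is binary, and a reversal identity gives the exact infimum when $T$ is binary. The limit of precision is therefore obtained explicitly for every two-arm trial whose response has finite variance. For regression in a natural exponential family, under an exponential moment condition, the infimum divided by the squared effect tends to the kurtosis of the response as the effect vanishes. For a bivariate normal pair with correlation $\rho$ this limit is 3, whereas no Gaussian chain does better than $\log(1/\rho^2)$.

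## 1 Introduction

A variable on the causal path from a treatment to a response may be worth recording even if only the total effect is wanted. Cox (1960) showed this for a linear model with one intermediate variable. Ramsahai (2008, Eq.(6.3)) extended the calculation to a Gaussian chain

$$T\to X_1\to\cdots\to X_k\to R. \tag{1.1}$$

If $\rho_0,\ldots,\rho_k$ are the correlations along the edges, the asymptotic variance of the maximum likelihood estimator (m.l.e.), per observation and divided by the squared effect, is

$$\sum_{j=0}^{k}\frac{1-\rho_j^2}{\rho_j^2}. \tag{1.2}$$

Without the intermediate variables it is $(1-\rho^2)/\rho^2$, where $\rho=\prod\rho_j$. Subdividing an edge lowers Eq.(1.2). The question considered here is how far this improvement can be taken when the intermediate variables may be of any number and any kind.

Much is known about the gain from a given set of variables. Hayashi and Kuroki (2014) extend Cox's comparison to sets of variables in linear and discrete models. Ramsahai (2012) and Gupta, Lipton and Childers (2021) include a confounder, and the latter also optimise the noise variance of a single linear Gaussian mediator. Non-parametric information bounds for a given structure are derived by Rotnitzky and Smucler (2020) and Kallus and Uehara (2020). For finite Markov processes, Cheikhi and Russo (2023) express the gain through the pooling of trajectories, and Cheng and Weare (2024) show that it can be very large for rare events.

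These results depend on the distribution of the intermediate variables. The infimum over all chains compatible with a given distribution of $(T,R)$ does not appear to have been determined. The closest question in form is that of Dawid, Humphreys and Musio (2019), who vary a chain of binary mediators with fixed endpoints in order to bound a probability of causation.

### 1.1 Overview

The problem and the standing moment conditions are stated in §2. The following results are obtained.

- A lower bound on the asymptotic variance holds for every chain and depends only on the distribution of $(T,R)$ (§3).
- The exact infimum is found when the response is binary and the treatment is arbitrary, and when the treatment is binary and the response is arbitrary (§4).
- For weak effects in a natural exponential family, under an exponential moment condition, the infimum is asymptotic to the squared effect times the kurtosis of the response (§5).

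For a bivariate normal pair, it follows that Gaussian chains are nearly optimal when the correlation is strong and lose an unbounded factor when it is weak. Limitations are discussed in §6.

## 2 Chains of intermediate variables

### 2.1 Causal quantity and asymptotic variance

Let $P$ be the distribution of $(T,R)$, where $R$ is real and $T$ is randomised with a known distribution. The quantity of interest is

$$\theta=\mathbb{E}(SR),\qquad S=s(T),$$

for a known function $s$. It is assumed throughout that $\mathbb{E}(S^2)$, $\mathbb{E}(R^2)$ and $\mathbb{E}(S^2R^2)$ are finite.

If $T\in\{0,1\}$, $\pi=\mathbb{P}(T=1)\in(0,1)$ and

$$S=\frac{T-\pi}{\pi(1-\pi)}, \tag{2.1}$$

then $\theta$ is the average causal effect, $\mathrm{ACE}(T\to R)$. For a real treatment, $S=\{T-\mathbb{E}(T)\}/\mathrm{var}(T)$ gives the regression slope. In general $S$ need not have mean zero.

**Definition 2.1. (chain)** *A chain for $P$ is a Markov sequence $X_0=T,X_1,\ldots,X_k,X_{k+1}=R$ in which $(T,R)$ has distribution $P$. The length $k\geq0$ is finite, and each $X_j$ takes values in an arbitrary standard Borel space.*

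For a given chain, let

$$r_j=\mathbb{E}(S\,|\,X_j),\qquad m_j=\mathbb{E}(R\,|\,X_j),\qquad v_j=\mathbb{E}\{(m_{j+1}-m_j)^2\,|\,X_j\}.$$

By the Markov property, $m_j$ is a martingale and $r_j$ is a reversed martingale. Define

$$V=\sum_{j=0}^{k}\mathbb{E}(r_j^2v_j). \tag{2.2}$$

This is the information bound for $\theta$ when the whole chain is recorded and its transition distributions are unrestricted (cf. Kallus and Uehara, 2020, Theorem 2). For finite state spaces it is the limiting variance of $\sqrt n(\hat\theta-\theta)$, where $\hat\theta$ is the m.l.e. from $n$ independent units. A derivation is recalled in Appendix A.

With no intermediate variables, $V$ equals

$$V_0=\mathbb{E}\{S^2\,\mathrm{var}(R\,|\,T)\}.$$

The object of study is

$$V_\infty=\inf V,$$

where the infimum is over all chains for $P$, of all lengths. Thus $V_0/V_\infty$ is the supremum of the relative efficiency which intermediate variables can provide.

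### 2.2 Gaussian chains

Let $(T,R)$ be standard bivariate normal with correlation $\rho\in(0,1)$, and let $S=T$. In a jointly Gaussian chain, possibly vector valued, $r_j$ is independent of $m_{j+1}-m_j$. Also $\mathbb{E}(r_jm_j)=\rho$, so $\mathbb{E}(r_j^2)\geq\rho^2/\mathbb{E}(m_j^2)$. Therefore

$$\frac{V}{\rho^2}\ \geq\ \sum_{j=0}^k\left\{\frac{\mathbb{E}(m_{j+1}^2)}{\mathbb{E}(m_j^2)}-1\right\}\ \geq\ (k+1)\{\rho^{-2/(k+1)}-1\}. \tag{2.3}$$

The second step is the inequality of the arithmetic and geometric means, since the ratios have product $\rho^{-2}$.

For scalar variables the first step is an equality and gives Eq.(1.2). Hence Eq.(2.2) extends Ramsahai's formula. The second step is also an equality if the edge correlations are equal. Letting $k\to\infty$,

$$\inf_{\text{Gaussian chains}}V=\rho^2\log(1/\rho^2). \tag{2.4}$$

### 2.3 Reversal of a chain

The variance in Eq.(2.2) treats the two ends of the chain differently, but the reduction in variance does not.

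**Lemma 2.2. (symmetry of the gain)** *For every chain,*

$$V_0-V=\sum_{j=0}^k\mathbb{E}\{(S-r_j)^2v_j\}=\sum_{0\leq i<j\leq k}\mathbb{E}\{(r_i-r_{i+1})^2(m_{j+1}-m_j)^2\}. \tag{2.5}$$

**Proof of lemma 2.2.** The increments of $m_j$ are orthogonal given $T$, so $V_0=\sum_j\mathbb{E}(S^2v_j)$. Since $v_j$ is a function of $X_j$ and

$$\mathbb{E}(S^2\,|\,X_j)=r_j^2+\mathbb{E}\{(S-r_j)^2\,|\,X_j\},$$

the first equality follows.

Next, $S-r_j=\sum_{i<j}(r_i-r_{i+1})$, and these reversed martingale increments are orthogonal given $X_j$. Hence

$$\mathbb{E}\{(S-r_j)^2v_j\}=\sum_{i<j}\mathbb{E}\{(r_i-r_{i+1})^2v_j\}.$$

For $i<j$, the increment $r_i-r_{i+1}$ is a function of $(X_0,\ldots,X_j)$. The conditional mean of $(m_{j+1}-m_j)^2$ given these variables is $v_j$, which proves the second equality. □

The last expression in Eq.(2.5) is unchanged if the chain is read backwards and the roles of $S$ and $R$ are exchanged.

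## 3 Bound on the gain in precision

### 3.1 General distributions

The bound is obtained by classifying the variance of each step according to the levels which the martingale $m_j$ may cross. For a random variable $Y$ with finite variance, let

$$G_Y(x)=\mathbb{E}|Y-x|-|\mathbb{E}(Y)-x|\geq0.$$

For convex, twice continuously differentiable $f$, Taylor's formula and Tonelli's theorem give

$$\mathbb{E}\{f(Y)\}-f\{\mathbb{E}(Y)\}=\frac12\int f''(x)G_Y(x)\,dx. \tag{3.1}$$

In particular $\int G_Y(x)\,dx=\mathrm{var}(Y)$. The function $G_Y$ is the difference of potentials, or expected local time, which is familiar from Skorokhod embedding (Chacon and Walsh, 1976; Obłój, 2004). Its version conditional on treatment is

$$G(x,T)=\mathbb{E}(|R-x|\,|\,T)-|m_0-x|,$$

which is determined by $P$.

**Theorem 3.1. (lower bound for all chains)** *For every chain for $P$,*

$$V_0-V\leq\int\min_{c\in\mathbb{R}}\mathbb{E}\{(S-c)^2G(x,T)\}\,dx. \tag{3.2}$$

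*Equivalently, with $0/0=0$,*

$$V_\infty\geq\int\frac{[\mathbb{E}\{S\,G(x,T)\}]^2}{\mathbb{E}\{G(x,T)\}}\,dx. \tag{3.3}$$

**Proof of theorem 3.1.** Let

$$\ell_j(x)=\mathbb{E}(|m_{j+1}-x|\,|\,X_j)-|m_j-x|.$$

This is a non-negative function of $X_j$, and $\int\ell_j(x)\,dx=v_j$ by Eq.(3.1). From Lemma 2.2,

$$V_0-V=\int\sum_j\mathbb{E}\{(S-r_j)^2\ell_j(x)\}\,dx.$$

Fix $x$ and $c$. Since $r_j$ minimises the conditional mean squared error given $X_j$,

$$\mathbb{E}\{(S-r_j)^2\ell_j(x)\}\leq\mathbb{E}\{(S-c)^2\ell_j(x)\}.$$

By the Markov property,

$$\mathbb{E}\{\ell_j(x)\,|\,T\}=\mathbb{E}(|m_{j+1}-x|\,|\,T)-\mathbb{E}(|m_j-x|\,|\,T).$$

The sum of these terms over $j$ telescopes to $G(x,T)$. Minimising over $c$ separately for each $x$ proves Eq.(3.2).

The minimum equals $\mathbb{E}(S^2G)-\{\mathbb{E}(SG)\}^2/\mathbb{E}(G)$, and $\int\mathbb{E}\{S^2G(x,T)\}\,dx=V_0$. This gives Eq.(3.3). □

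### 3.2 Illustration for the normal model

**Corollary 3.2. (bounds for a normal pair)** *If $(T,R)$ is standard bivariate normal with correlation $\rho\in(0,1)$ and $S=T$, then*

$$2\tanh\{\log(1/\rho)\}\ \leq\ \frac{V_\infty}{\rho^2}\ \leq\ 2\log(1/\rho). \tag{3.4}$$

**Proof of corollary 3.2.** The upper bound is Eq.(2.4). Let $\sigma^2=1-\rho^2=V_0$ and $Z\sim N(0,\sigma^2)$, so that $G(x,T)=G_Z(x-\rho T)$. The function $G_Z$ is even. By Eq.(3.1), $\int G_Z(x)\,dx=\sigma^2$ and $\int x^2G_Z(x)\,dx=\mathbb{E}(Z^4)/6=\sigma^4/2$.

Taking $c=\beta x$ in Eq.(3.2),

$$V_0-V\leq(1-\beta\rho)^2\sigma^2+\tfrac12\beta^2\sigma^4.$$

At $\beta=2\rho/(1+\rho^2)$ the right side is $\sigma^4/(1+\rho^2)$. Hence $V/\rho^2\geq2(1-\rho^2)/(1+\rho^2)$, which is the lower bound. □

At $\rho=0.5$, for example, the supremum of the relative efficiency is 2.16 over Gaussian chains and at most 2.5 over all chains. As $\rho\to1$, both sides of Eq.(3.4) correspond to a gain $V_0-V$ asymptotic to $(1-\rho^2)^2/2$. Gaussian chains then achieve asymptotically all of the possible gain. The opposite limit is found in §5.

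## 4 Exact limit for a binary treatment or response

For $p,x\in[0,1]$, let

$$g(p,x)=2\min\{x(1-p),\,p(1-x)\}.$$

This is $G_Y(x)$ for a Bernoulli variable $Y$ with mean $p$. For such a variable, $G_Y$ vanishes outside $[0,1]$.

**Theorem 4.1. (exact limit of precision)**

*(i) If $R\in\{0,1\}$ and $p(T)=\mathbb{P}(R=1\,|\,T)$, then for any distribution of $T$,*

$$V_\infty=\int_0^1\frac{\big(\mathbb{E}[S\,g\{p(T),x\}]\big)^2}{\mathbb{E}[g\{p(T),x\}]}\,dx. \tag{4.1}$$

*(ii) Let $T\in\{0,1\}$, let $S$ be given by Eq.(2.1), and let $R$ have any distribution with finite variance. If $\sigma_t^2=\mathrm{var}(R\,|\,T=t)$ and $e(R)=\mathbb{P}(T=1\,|\,R)$, then*

$$V_\infty=\frac{\sigma_1^2}{\pi}+\frac{\sigma_0^2}{1-\pi}-\frac{1}{\pi^2(1-\pi)^2}\int_0^1\min_{c\in\mathbb{R}}\mathbb{E}\big[(R-c)^2g\{e(R),x\}\big]\,dx. \tag{4.2}$$

*In either case, if $T$ and $R$ take finitely many values, the infimum is approached by chains with finite state spaces.*

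The proof of Theorem 3.1 indicates what is needed to approach equality. Whenever the martingale passes a level $x$, the value of $r_j$ should be nearly the same, whatever the time $j$. A way of removing the information carried by time is developed in §4.1, and Theorem 4.1 is proved in §4.2.

### 4.1 Pooling over time

**Definition 4.2. (absorbing process)** *An absorbing process for $P$ is a Markov sequence $(T,Y_0,Y_1,\ldots)$ in which the transition from $Y_h$ to $Y_{h+1}$ does not depend on $h$. The state space of $Y_h$ is the disjoint union of a standard Borel space $\mathcal Y$ of transient states and a copy of $\mathbb{R}$, whose points are absorbing. It is required that $\mathbb{E}(\zeta\,|\,T)$ be bounded, where $\zeta$ is the absorption time, and that $(T,Y_\zeta)$ have distribution $P$.*

Write $R=Y_\zeta$. For the process started at $y$, let $m(y)$ be the mean of $R$ and $v(y)$ the variance of $m(Y_1)$. As before, $m_0=\mathbb{E}(R\,|\,T)$. Define finite signed measures on $\mathcal Y$ by

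$$\omega_q(dy)=\sum_{h\geq0}\mathbb{E}(S^q\,;\,Y_h\in dy),\qquad q=0,1,2.$$

Let $\omega=\omega_0$, $r_*=d\omega_1/d\omega$ and

$$V^*=\mathbb{E}[S^2\{m(Y_0)-m_0\}^2]+\int r_*^2\,v\,d\omega. \tag{4.3}$$

Thus $r_*(y)$ is the mean of $S$ over all visits to $y$. For finite state spaces, $V^*$ is the information bound when the transition matrix is known to be constant in time (Appendix A; cf. Cheikhi and Russo, 2023). By the next lemma, this knowledge does not lower the infimum.

**Lemma 4.3. (random delay)** *For every $P$, $V_\infty$ is the infimum of $V^*$ over absorbing processes for $P$.*

**Proof of lemma 4.3.** A chain becomes an absorbing process with $V^*=V$ if each intermediate state is labelled with its index $j$. It remains to show that $V_\infty\leq V^*$ for any absorbing process.

The martingale $m(Y_h)$ converges to $R$ in mean square. Orthogonality of its increments given $T$ yields

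$$V_0=\mathbb{E}[S^2\{m(Y_0)-m_0\}^2]+\int v\,d\omega_2,$$

and so

$$V_0-V^*=\int\left(\frac{d\omega_2}{d\omega}-r_*^2\right)v\,d\omega. \tag{4.4}$$

Let $D$ be uniform on $\{1,\ldots,k\}$ and independent of the process. For $j=1,\ldots,k$, put

$$X_j=\begin{cases}(\text{waiting},T)&\text{if }j<D,\\ Y_{j-D}&\text{if }j\geq D.\end{cases}$$

A waiting state determines the past. From any other state the future is that of the process started there, whatever the value of $D$. Hence $(T,X_1,\ldots,X_k,R)$ is a chain for $P$.

For $1\leq j<k$, $v_j=v(X_j)$ when $X_j\in\mathcal Y$. On $\mathcal Y$,

$$\mathbb{E}(S^q\,;\,X_j\in dy)=\frac1k\sum_{h<j}\mathbb{E}(S^q\,;\,Y_h\in dy)=\frac1k\,w_{qj}(y)\,\omega(dy),$$

where the densities $w_{qj}$ do not depend on $k$. All terms in Lemma 2.2 are non-negative. Retaining only those with $1\leq j<k$ and $X_j\in\mathcal Y$ gives

$$V_0-V\geq\frac1k\sum_{j=1}^{k-1}\gamma_j,\qquad\gamma_j=\int\left(w_{2j}-\frac{w_{1j}^2}{w_{0j}}\right)v\,d\omega.$$

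As $j\to\infty$, the densities $w_{0j}$, $w_{1j}$ and $w_{2j}$ converge $\omega$-almost everywhere to $1$, $r_*$ and $d\omega_2/d\omega$. This follows from monotone convergence, applied to the positive and negative parts of $S$ when $q=1$.

The integrand of $\gamma_j$ is non-negative. Fatou's lemma and Eq.(4.4) therefore give $\liminf_j\gamma_j\geq V_0-V^*$. Letting $k\to\infty$ proves that $V_\infty\leq V^*$. □

### 4.2 Attainment of the bound

**Proof of theorem 4.1.** (i) Let

$$\psi(x)=\min_c\mathbb{E}[(S-c)^2g\{p(T),x\}].$$

Eq.(4.1) states that $V_0-V_\infty=\int_0^1\psi(x)\,dx$. Theorem 3.1 gives $V_0-V_\infty\leq\int_0^1\psi(x)\,dx$.

For the converse, consider the grid $\{0,1/N,\ldots,1\}$. Given $T$, let $Y_0$ be a random rounding of $p(T)$ to the adjacent grid points, with mean $p(T)$. Let $Y_h$ then follow a simple symmetric random walk on the grid, absorbed at 0 and 1. The probability of absorption at 1 is $p(T)$, and $\mathbb{E}(\zeta\,|\,T)\leq N^2$. This is therefore an absorbing process for $P$, with $m(x)=x$ and $v(x)=N^{-2}$ at interior grid points.

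Fix an interior grid point $x$, and let $n(x,T)$ be the expected number of visits to $x$ given $T$. The conditional mean increment of $|Y_h-x|$ is $1/N$ if $Y_h=x$, and zero otherwise. Hence

$$\frac{n(x,T)}{N}=\mathbb{E}(|R-x|\,|\,T)-\mathbb{E}(|Y_0-x|\,|\,T)=g\{p(T),x\}.$$

The last step holds because $|y-x|$ is linear in $y$ between adjacent grid points. From Eq.(4.4),

$$V_0-V^*=\sum_{i=1}^{N-1}\frac1{N^2}\min_c\mathbb{E}\{(S-c)^2n(i/N,T)\}=\frac1N\sum_{i=1}^{N-1}\psi(i/N).$$

If $p(T)\in\{0,1\}$ almost surely then $\psi=0$. Otherwise $\mathbb{E}[g\{p(T),x\}]>0$ on $(0,1)$, and $\psi$ is continuous there by dominated convergence. It is also bounded by $\mathbb{E}(S^2)$. The sums therefore converge to $\int_0^1\psi(x)\,dx$, and Lemma 4.3 completes the proof of (i).

(ii) Reversal is a bijection between chains from $T$ to $R$ and chains from $R$ to $T$. In the reversed problem, regard $R$ as the treatment, with weight function $s(R)=R$, and regard $T$ as the binary response. The moment conditions of §2.1 hold.

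Since $S$ is an affine function of $T$ with slope $1/\{\pi(1-\pi)\}$, Lemma 2.2 shows that the gain $V_0-V$ of any chain is $\{\pi(1-\pi)\}^{-2}$ times the gain of its reversal. By (i), the supremum of the latter is the integral in Eq.(4.2). Finally, $V_0=\sigma_1^2/\pi+\sigma_0^2/(1-\pi)$.

The states used in either construction are grid points and copies of the values of $T$ or $R$, which proves the last assertion. □

### 4.3 Data analysis for two-arm trials

Suppose both variables are binary, with $p_t=\mathbb{P}(R=1\,|\,T=t)$ and $0<p_0\leq p_1<1$. Let $\theta=p_1-p_0$ and $\bar p=\pi p_1+(1-\pi)p_0$. Splitting Eq.(4.1) at $p_0$ and $p_1$ gives

$$V_\infty=\theta^2\left\{\frac{p_0^2}{1-\bar p}+\frac{(1-p_1)^2}{\bar p}\right\}+2\int_{p_0}^{p_1}\frac{\{x(1-p_1)-p_0(1-x)\}^2}{\pi x(1-p_1)+(1-\pi)p_0(1-x)}\,dx. \tag{4.5}$$

In the symmetric case, $\pi=\frac12$ and $p_0+p_1=1$,

$$V_0=1-\theta^2,\qquad V_\infty=\theta^2(1-\theta)(1-\theta/3).$$

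Table 4.1 evaluates Eq.(4.5) for the effect of assignment on response in the two trials analysed by Ramsahai (2008, Table 5.2). Relative frequencies are used in place of probabilities, and their sampling variation is ignored.

| | $\pi$ | $p_0$ | $p_1$ | $V_0$ | $V_\infty$ | $V_0/V_\infty$ |
|---|---|---|---|---|---|---|
| Lipid Research Clinics | 165/337 | 14/172 | 90/165 | 0.653 | 0.244 | 2.67 |
| Vitamin A | 12094/23682 | 11514/11588 | 12048/12094 | 0.0204 | 0.00130 | 15.7 |

Table 4.1: Limits on the relative efficiency obtainable from intermediate variables.

For the distribution in the first row, no chain with unrestricted transitions is asymptotically worth as much as tripling the number of subjects.

## 5 Weak causal effects

When neither variable is binary, the limit can still be found for weak effects. Let $\mu$ and $\nu$ be distributions on $\mathbb{R}$, each with mean 0 and variance 1, such that

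$$\iint e^{c|ty|}\,\mu(dt)\,\nu(dy)<\infty\quad\text{for some }c>0. \tag{5.1}$$

Let $\Lambda$ be the cumulant generating function of $\nu$. For $0<\epsilon\leq c/2$, consider the generalised linear model with canonical link,

$$P_\epsilon(dt,dy)=f_\epsilon(t,y)\,\mu(dt)\,\nu(dy),\qquad f_\epsilon(t,y)=\exp\{\epsilon ty-\Lambda(\epsilon t)\}, \tag{5.2}$$

and take $S=T$. Up to location and scale, this includes the bivariate normal model, and logistic and Poisson regression with a bounded treatment.

**Theorem 5.1. (kurtosis limit)** *Under Eqs.(5.1) and (5.2),*

$$\lim_{\epsilon\downarrow0}\frac{V_\infty}{\theta^2}=\kappa,\qquad\text{where }\kappa=\int y^4\,\nu(dy).$$

*In particular, for a standard bivariate normal pair, $V_\infty\sim3\rho^2$ as $\rho\downarrow0$.*

Comparison with Eq.(2.4) shows that the logarithmic growth of Eq.(1.2) comes from requiring the whole chain to be Gaussian. It is not forced by the normality of $(T,R)$.

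The proof uses two lemmas, which hold for general $P$. In both, $r(R)=\mathbb{E}(S\,|\,R)$.

**Lemma 5.2. (second lower bound)** *Suppose $S$ and $R$ have finite fourth moments. For $\delta>0$, let $\phi(y)=\{\max(|y|-\delta,0)\}^2$. Then*

$$V_\infty\geq\mathbb{E}\{r(R)^2\phi(R)\}-\mathbb{E}\{S^2\phi(m_0)\}.$$

**Proof of lemma 5.2.** The derivative of $\phi$ has Lipschitz constant 2, so

$$\phi(y')\leq\phi(y)+\phi'(y)(y'-y)+(y'-y)^2.$$

It follows that $v_j\geq\mathbb{E}\{\phi(m_{j+1})\,|\,X_j\}-\phi(m_j)$ in any chain. Therefore

$$\begin{aligned}\mathbb{E}(r_j^2v_j)&\geq\mathbb{E}\{r_j^2\phi(m_{j+1})\}-\mathbb{E}\{r_j^2\phi(m_j)\}\\&\geq\mathbb{E}\{r_{j+1}^2\phi(m_{j+1})\}-\mathbb{E}\{r_j^2\phi(m_j)\}.\end{aligned}$$

The second step is Jensen's inequality, since $r_{j+1}=\mathbb{E}(r_j\,|\,X_{j+1})$ and $\phi\geq0$. All terms are finite, and the sum over $j$ telescopes. □

**Lemma 5.3. (restarting process)** *Suppose $S$ and $R$ have mean zero and finite fourth moments. Let $P_T$ and $P_R$ be the marginals of $P$, and suppose $P\geq(1-\lambda)P_T\otimes P_R$ for some $\lambda\in(0,1]$. Then there is an absorbing process for $P$, with $Y_0$ a copy of $T$, such that*

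$$V^*\leq\mathbb{E}\{r(R)^2R^2\}+2\lambda^3\{\mathbb{E}(S^4)\,\mathbb{E}(R^4)\}^{1/2}.$$

**Proof of lemma 5.3.** Write $P=(1-\lambda)P_T\otimes P_R+\lambda Q$, where $Q$ is a distribution with the same marginals as $P$. The transient states are a copy $[t]$ of each treatment value and a copy $\langle y\rangle$ of each response value. The process starts at $[T]$ and moves as follows.

- From $[t]$ it moves to $\langle y\rangle$, with $y$ drawn from $Q(\cdot\,|\,t)$.
- From $\langle y\rangle$ it is absorbed at $y$ with probability $\lambda$. Otherwise it restarts at $[t']$, with $t'$ drawn afresh from $P_T$.

The number of rounds is geometric and independent of the values drawn. If there is one round then $(T,R)$ has distribution $Q$, and otherwise it has distribution $P_T\otimes P_R$. Thus the process is an absorbing process for $P$.

Since $R$ has mean zero,

$$m(\langle y\rangle)=\lambda y,\qquad m([t])=\lambda\,\mathbb{E}_Q(R\,|\,T=t)=m_0(t).$$

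The first term in Eq.(4.3) is therefore zero, and

$$v([t])\leq\lambda^2\,\mathbb{E}_Q(R^2\,|\,T=t),\qquad v(\langle y\rangle)\leq\lambda y^2+\mathbb{E}(m_0^2).$$

The measure $\omega$ is $P_T/\lambda$ on the states $[t]$ and $P_R/\lambda$ on the states $\langle y\rangle$. Rounds after the first are independent of $S$, which has mean zero, so they contribute nothing to $\omega_1$. Hence

$$r_*([t])=\lambda s(t),\qquad r_*(\langle y\rangle)=\lambda\,\mathbb{E}_Q(S\,|\,R=y)=r(y).$$

Substitution in Eq.(4.3) gives

$$V^*\leq\lambda^3\,\mathbb{E}_Q(S^2R^2)+\mathbb{E}\{r(R)^2R^2\}+\lambda^{-1}\mathbb{E}\{r(R)^2\}\,\mathbb{E}(m_0^2).$$

Finally, $\mathbb{E}\{r(R)^2\}\leq\lambda^2\mathbb{E}(S^2)$ and $\mathbb{E}(m_0^2)\leq\lambda^2\mathbb{E}(R^2)$. The result follows from the Cauchy–Schwarz inequality. □

**Proof of theorem 5.1.** Let $K=\epsilon^{-1/10}$, $B=\{|T|\leq K,|R|\leq K\}$ and $P'=P_\epsilon(\cdot\,|\,B)$. Expectation under $P'$ is written $\mathbb{E}'$. The following estimates are proved in Appendix B.

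- (a) For every polynomial $q$ and every $n$, $\mathbb{E}\{|q(T,R)|\,;\,B^c\}=o(\epsilon^n)$.
- (b) $\theta=\epsilon+o(\epsilon)$, and $m_0(t)\to0$ uniformly over $|t|\leq K$.
- (c) For each fixed $y$, $\int f_\epsilon(t,y)\,\mu(dt)\to1$ and $r(y)/\epsilon\to y$.
- (d) The density of $P'$ with respect to the product of its marginals is $1+O(\epsilon^{4/5})$ uniformly. The moments of those marginals converge to the moments of $\mu$ and $\nu$.
- (e) $\eta=\mathbb{E}'(T)$ is $o(\epsilon^2)$, and $\mathbb{E}'(T\,|\,R=y)=\epsilon y+O(\epsilon^{8/5})$ uniformly over $|y|\leq K$.

*Lower bound.* Fix $\delta>0$ in Lemma 5.2. By (b), for small $\epsilon$, $\phi(m_0)=0$ whenever $|T|\leq K$. Since $\phi(m_0)\leq\mathbb{E}(R^2\,|\,T)$, (a) gives $\mathbb{E}\{T^2\phi(m_0)\}=o(\epsilon^2)$. By (c) and Fatou's lemma,

$$\liminf_{\epsilon\downarrow0}\frac{V_\infty}{\epsilon^2}\geq\int y^2\phi(y)\,\nu(dy).$$

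The right side tends to $\kappa$ as $\delta\to0$.

*Upper bound.* Take $\lambda=\epsilon^{3/4}$. By (d), for small $\epsilon$, Lemma 5.3 applies to $P'$ with weight $T-\eta$ and response $R-\mathbb{E}'(R)$. Let $\omega'$, $r_*'$ and $v'$ refer to the resulting process. Since $\lambda^3=o(\epsilon^2)$, (d) and (e) give

$$\int(r_*')^2v'\,d\omega'\leq\kappa\epsilon^2+o(\epsilon^2).$$

Restoring the location of $R$ does not change $v'$. Restoring the weight $T$ replaces $r_*'$ by $r_*'+\eta$. Since $\int v'\,d\omega'\leq\mathbb{E}'(R^2)=O(1)$, Minkowski's inequality gives

$$\int(r_*'+\eta)^2v'\,d\omega'\leq\kappa\epsilon^2+o(\epsilon^2). \tag{5.3}$$

An absorbing process for $P_\epsilon$ is now formed by drawing the indicator of $B$ given $T$. On $B$, the process for $P'$ is run. On $B^c$, $R$ is drawn from $P_\epsilon(\cdot\,|\,T,B^c)$ and $Y_0=R$. Transient states are visited only on $B$, so the second term in Eq.(4.3) is $P_\epsilon(B)$ times the left side of Eq.(5.3).

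For the first term, let $b(t)=\mathbb{E}'(R\,|\,T=t)$ for $|t|\leq K$ and $b(t)=0$ otherwise. Then $|b|\leq K$, and $m(Y_0)=b(T)$ on $B$. Since $m_0$ is the mean of $m(Y_0)$ given $T$,

$$\mathbb{E}[T^2\{m(Y_0)-m_0\}^2]\leq\mathbb{E}[T^2\{m(Y_0)-b(T)\}^2]\leq\mathbb{E}\{T^2(|R|+K)^2\,;\,B^c\}.$$

This is $o(\epsilon^2)$ by (a). Lemma 4.3 now gives $V_\infty\leq\kappa\epsilon^2+o(\epsilon^2)$. Together with the lower bound and (b), this proves the limit.

If $\mu=\nu=N(0,1)$ then Eq.(5.1) holds for $c<1$, $\kappa=3$ and $\rho=\epsilon/\sqrt{1+\epsilon^2}$. The ratio $V_\infty/\theta^2$ is unchanged by rescaling $R$, which gives the last statement. □

## 6 Discussion

### Interpretation of the limit

Theorem 3.1 can be evaluated from the distribution of treatment and response before any intermediate variable is chosen. It limits what such measurements can contribute under the conditional independence relations of Eq.(1.1). For a binary treatment or response, Theorem 4.1 gives the best possible limit of this kind. The lower bounds need not apply if the transitions are known to follow a restrictive parametric model.

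The chains which approach the limit are long and specially constructed, and the variables available in a particular study may give much less. Also, the sample size tends to infinity for each fixed chain before the infimum is taken. No claim is made about the sample size at which the asymptotic variance becomes accurate, or about the construction of efficient estimators on continuous state spaces.

### Remaining cases

An explicit expression for $V_\infty$ has not been found when neither variable is binary and the effect is of moderate size. For the normal model, Corollary 3.2 and Theorem 5.1 determine its behaviour at the two ends of the range of $\rho$ and bound it in between. A further problem is to find the corresponding limit in the confounded model of Ramsahai (2008, §6.1), where a covariate affects the treatment and the response but has no direct effect on the intermediate variables.

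## Appendix A: Expressions for the information bound

Multiply the $j$th transition distribution of a chain by $1+\alpha u_j(X_j,X_{j+1})$, where $u_j$ is bounded and $\mathbb{E}(u_j\,|\,X_j)=0$. At $\alpha=0$ the Fisher information is $\sum_j\mathbb{E}(u_j^2)$. By the Markov property,

$$\frac{d\theta}{d\alpha}=\sum_j\mathbb{E}(SRu_j)=\sum_j\mathbb{E}(r_jm_{j+1}u_j)=\sum_j\mathbb{E}\{r_j(m_{j+1}-m_j)u_j\}.$$

By the Cauchy–Schwarz inequality, the Cramér–Rao bound for this submodel is at most $V$. It approaches $V$ as $u_j$ approaches $r_j(m_{j+1}-m_j)$ in mean square.

For finite state spaces the m.l.e. is obtained by multiplying the empirical transition matrices. The delta method gives the influence function $\sum_jr_j(m_{j+1}-m_j)$, whose variance is $V$. This remains true when some transition probabilities are zero, and those zeros need not be known.

For a finite absorbing process, perturb the distribution of $Y_0$ given $T$ in the same way. This contributes the first term in Eq.(4.3). Perturb the common transition matrix by the factor $1+\alpha u(y,y')$, where $u$ has conditional mean zero given $y$. The resulting score, $\sum_{h<\zeta}u(Y_h,Y_{h+1})$, is orthogonal to the first score. With $\mathbb{E}_y$ denoting expectation from state $y$, its information and the corresponding derivative of $\theta$ are

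$$\int\mathbb{E}_y\{u(y,Y_1)^2\}\,\omega(dy)\quad\text{and}\quad\int r_*(y)\,\mathbb{E}_y[\{m(Y_1)-m(y)\}u(y,Y_1)]\,\omega(dy).$$

The same maximisation gives the second term in Eq.(4.3).

## Appendix B: Estimates for the exponential family

Neither $\mu$ nor $\nu$ is concentrated at zero, so Eq.(5.1) implies that both have exponentially decreasing tails. In particular $\Lambda$ is smooth near zero, with $\Lambda(u)=O(u^2)$ and $\Lambda'(u)=O(u)$. By Jensen's inequality $\Lambda\geq0$, so

$$f_\epsilon(t,y)\leq e^{\epsilon|ty|}\leq e^{c|ty|/2}. \tag{B.1}$$

The last function is square integrable under $\mu\otimes\nu$. The Cauchy–Schwarz inequality and the exponential tails prove (a). The same tail estimate holds under $\mu\otimes\nu$.

On $B$, $|\epsilon ty|\leq\epsilon^{4/5}$ and $|\epsilon t|\leq\epsilon^{9/10}$. Hence, uniformly on $B$,

$$f_\epsilon(t,y)=1+\epsilon ty+O(\epsilon^{8/5})=1+O(\epsilon^{4/5}). \tag{B.2}$$

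Multiplying the first expansion by $ty$, integrating and using (a) gives $\theta=\epsilon+O(\epsilon^{8/5})$. Also $m_0(t)=\Lambda'(\epsilon t)=O(\epsilon^{9/10})$ for $|t|\leq K$. This proves (b).

From Eq.(B.2) and the tails of $\mu$, uniformly over $|y|\leq K$,

$$\int_{|t|\leq K}f_\epsilon(t,y)\,\mu(dt)=1+O(\epsilon^{8/5}),\qquad\int_{|t|\leq K}tf_\epsilon(t,y)\,\mu(dt)=\epsilon y+O(\epsilon^{8/5}). \tag{B.3}$$

For fixed $y$, Eq.(B.1) and the tails of $\mu$ show that the corresponding integrals over $|t|>K$ are $o(\epsilon)$. This proves (c).

The ratio of the second integral in Eq.(B.3) to the first is $\mathbb{E}'(T\,|\,R=y)$. Since $T$ has distribution $\mu$ under $P_\epsilon$, $\eta=-\mathbb{E}(T\,;\,B^c)/P_\epsilon(B)$, which is $o(\epsilon^2)$ by (a). This proves (e).

Finally, let $\mu_K$ and $\nu_K$ be $\mu$ and $\nu$ conditioned on $[-K,K]$. By Eq.(B.2), $P'$ has density $1+O(\epsilon^{4/5})$ with respect to $\mu_K\otimes\nu_K$. Its marginals therefore have densities $1+O(\epsilon^{4/5})$ with respect to $\mu_K$ and $\nu_K$. Both statements in (d) follow.

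## References

Chacon, R.V. and Walsh, J.B. (1976). One-dimensional potential embedding. *Séminaire de Probabilités*. **10** 19-23.

Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. In *Proceedings of the 40th International Conference on Machine Learning*. arXiv:2301.13289.

Cheng, X. and Weare, J. (2024). The surprising efficiency of temporal difference learning for rare event prediction. In *Advances in Neural Information Processing Systems*. arXiv:2405.17638.

Cox, D.R. (1960). Regression analysis when there is prior information about supplementary variables. *Journal of the Royal Statistical Society*, Ser. B. **22** 172-176.

Dawid, A.P., Humphreys, M. and Musio, M. (2019). Bounding causes of effects with mediators. arXiv:1907.00399.

Gupta, S., Lipton, Z.C. and Childers, D. (2021). Estimating treatment effects with observed confounders and mediators. In *Proceedings of the 37th Conference on Uncertainty in Artificial Intelligence*. arXiv:2003.11991.

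Hayashi, T. and Kuroki, M. (2014). On estimating causal effects based on supplemental variables. *Proceedings of Machine Learning Research*. **33** 312-319.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*. **21**. arXiv:1908.08526.

Obłój, J. (2004). The Skorokhod embedding problem and its offspring. *Probability Surveys*. **1** 321-390.

Ramsahai, R.R. (2008). *Causal inference with instruments and other supplementary variables*. DPhil thesis, University of Oxford.

Ramsahai, R.R. (2012). Supplementary variables for causal estimation. In *Causality: Statistical Perspectives and Applications*, (ed. C. Berzuini, A.P. Dawid and L. Bernardinelli). Wiley: Chichester.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research*. **21**.
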